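# A Fixed-Parameter Approximation Scheme for Interdicting and Fortifying Two-Way Networks with Many Demand Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Hien, Sim and Xu, an operator fortifies a single-commodity network, random demands are realized, and an interdictor destroys $R$ arcs to maximize the unmet demand. Their algorithm solves an NP-hard integer program in every iteration. We replace this step by a fixed-parameter algorithm on two-way networks, at the price of an $\varepsilon$ fraction of each node's demand. A network is two-way if opposite capacities between non-source nodes differ by a bounded factor; undirected networks are the main example. Our randomized algorithm finds an attack on at most $R$ arcs that is at least as damaging as the worst attack against demands scaled by $1-\varepsilon$. On undirected networks its running time is $2^{O(R^3\varepsilon^{-1}\log(2R/\varepsilon))}$ times a fixed polynomial, for any capacities and any number of demand nodes. For bounded demands and a convex, nondecreasing, Lipschitz disutility, we obtain a plan within budget whose expected disutility under the scaled demands exceeds the original optimum by an arbitrarily small amount. Under standard complexity assumptions, neither the demand slack nor the two-way condition can be dropped from the interdiction result.

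*Key words:* Fortification; network interdiction; random demand; fixed-parameter approximation; multiple sources and sinks.

## 1. Introduction

The operator of a supply network wants to know how much demand a few simultaneous failures can leave unserved, and where a protection budget would reduce that amount the most. The first question is the interdiction problem of Wollmer (1964) and Wood (1993). The second leads to defender–attacker–defender games (Brown et al. 2006). Hien et al. (2020) formulate such a game with divisible fortification, random demand at many nodes, and a risk-averse operator. They show that the operator's problem is convex and solve it by stochastic approximation. As they point out, the main difficulty is that each iteration requires an optimal attack, which they compute by mixed-integer programming.

Their experiments have $R=3$ or $R=5$ attacked arcs and up to $m\approx30{,}000$ arcs. Enumerating all attacks takes about $m^R$ flow computations. It is therefore natural to ask whether the model can be solved in *fixed-parameter* time, meaning a function of $R$ times a polynomial whose degree does not depend on $R$.

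Most approximation results concern one source and one sink. Planar networks admit an approximation scheme (Phillips 1993). For general networks there are a pseudo-approximation that may exceed the attack budget (Burch et al. 2003), a factor $R+1$ (Chuzhoy et al. 2016), and a factor linear in the number of nodes (Chestnut and Zenklusen 2017). Further hardness results appear in Guruganesh et al. (2015) and Drange et al. (2025). With many sinks, the closest problem is the multiroute sparsest cut of Chuzhoy et al. (2016), whose algorithms either enumerate the failures or exceed the budget and lose logarithmic factors. Flow augmentation (Kim et al. 2020, 2022) gives exact fixed-parameter algorithms for cuts with few arcs. In our setting, however, arbitrarily many small arcs may survive in the critical cut.

Many demand nodes also change what a useful approximation is. An attack may isolate one town in a national network, and an error of $\varepsilon$ times the total demand would hide that event entirely. The error should be proportional to the demand of the affected region, whose location and size are unknown.

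Our contributions are as follows.

(i) *Interdiction.* On two-way networks we find, in randomized fixed-parameter time, an attack whose error is at most $\varepsilon$ times the demand of the affected region (Theorem 1). This also gives a $(1+\varepsilon)$-approximation of the fraction of demand that survives every attack (Corollary 1). To our knowledge, these are the first such guarantees for arbitrarily many demand nodes and arbitrary capacities.

(ii) *Fortification.* For bounded demands and Lipschitz convex disutilities, we solve the three-level model on two-way networks with the same demand slack and without integer programming (Theorem 2). Neither player's budget is relaxed.

(iii) *Limits.* Removing the slack, allowing one-way arcs, or asking for polynomial dependence on $R$ in Theorem 1 would give unlikely algorithms for the clique or densest subgraph problem (Proposition 4).

The main step is a localization argument. From one minimum-cost flow we construct a set of bounded total demand around any prescribed supply. Every region with bounded boundary and bounded demand can then be split, at little cost, so that the part holding the supply lies in this set. This reduces the whole network to one instance with bounded total demand.

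The construction draws on lexicographically optimal flows (Megiddo 1974) and local flow methods (Orecchia and Zhu 2014). It plays the role that important separators (Marx 2006) play for cuts with few edges. Our exchange argument adapts one used for partial vertex cover (Marx 2008), and the routine for bounded total demand is in the spirit of flow augmentation.

Section 2 presents the model and the interdiction algorithm. Section 3 treats the operator's problem, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in Appendix A. Appendix B covers partial interdiction and discrete fortification.

## 2. A two-way network fortification model

### 2.1. Network description

We use the generic single-commodity network of Hien et al. (2020, Section 2.3). It is a directed graph $(\mathcal N,\mathcal A)$ without loops or parallel arcs. The sources $\mathcal S$ have unlimited supply and no entering arcs. Each node $v$ of $V=\mathcal N\setminus\mathcal S$ has a demand $\xi_v\ge0$ and may relay flow. Put $n=|V|$ and $m=|\mathcal A|$, and write $\xi(X)=\sum_{v\in X}\xi_v$.

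Arc $a$ has nominal capacity $c_a$. A plan $y$ protects an amount $y_a^{(1)}\in[0,c_a]$ of this capacity and adds an indestructible amount $y_a^{(2)}\ge0$. The arc's *safe*, *exposed* and *total* capacities are

$$p_a=y_a^{(1)}+y_a^{(2)},\qquad q_a=c_a-y_a^{(1)},\qquad c_a^+=p_a+q_a .$$

The interdictor observes $y$ and $\xi$ and destroys the exposed capacity of a set $F$ of at most $R$ arcs, where $R\ge1$ is an integer. The operator then routes flow to minimize the total unmet demand. Let $\rho(y,\xi)$ be the largest shortfall that the interdictor can force.

For $\beta\ge1$, the fortified network is **$\beta$-two-way** if

$$c^+_{ij}\le\beta\,c^+_{ji}\qquad\text{for all } i,j\in V, \tag{1}$$

where a missing arc has capacity zero. Arcs leaving a source are unrestricted. An undirected network, with each link represented by two opposite arcs, has $\beta=1$.

Let $Y$ be a nonempty polytope of plans, all satisfying (1). If the nominal network satisfies (1), we may take the budget polytope of Hien et al. and append the linear constraints (1). For a convex nondecreasing disutility $u$, define

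$$f_\varepsilon(y)=\mathbb E\big[u\big(\rho(y,(1-\varepsilon)\xi)\big)\big].$$

The fortification problem is $\min_{y\in Y}f_0(y)$.

### 2.2. A cut reformulation

Fix $y$ and $\xi$. For $X\subseteq V$, let $\operatorname{in}(X)$ be the set of arcs entering $X$, and put

$$\kappa(X,F)=\sum_{a\in\operatorname{in}(X)}p_a+\sum_{a\in\operatorname{in}(X)\setminus F}q_a,\qquad \Delta(X,F)=\xi(X)-\kappa(X,F).$$

By the max-flow min-cut theorem, attack $F$ causes the shortfall $\max_X\Delta(X,F)$. Hence

$$\rho(y,\xi)=\max_{X\subseteq V,\ |F|\le R}\Delta(X,F). \tag{2}$$

At most one direction of a link enters $X$. Thus (2) is unchanged if one attack destroys both directions of an undirected link.

All numerical inputs are rational, and we treat sampling from a finite distribution with rational probabilities as an elementary step.

**Theorem 1.** *Let the fortified network be $\beta$-two-way, let $\varepsilon,\gamma\in(0,1)$, and put $k=R(R+\beta)/\varepsilon$. Algorithm 1 below returns $X\subseteq V$ and $F\subseteq\mathcal A$ with $|F|\le R$. With probability at least $1-\gamma$,*

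$$\Delta(X,F)\ \ge\ \rho\big(y,(1-\varepsilon)\xi\big). \tag{3}$$

*Its running time is $2^{O(Rk\log k)}$ times a fixed polynomial in the input length and $\log(1/\gamma)$.*

By (2), inequality (3) says that $\Delta(X,F)\ge\Delta(X',F')-\varepsilon\,\xi(X')$ for every feasible pair $(X',F')$. Demand outside $X'$ contributes nothing to the error.

For $\xi\ne0$, the largest $\tau$ such that $\tau\xi$ can be delivered after every attack is

$$\tau^*=\min\{\kappa(X,F)/\xi(X):\ \xi(X)>0,\ |F|\le R\}.$$

This is a single-source multiroute sparsest cut problem, and $1/\tau^*$ is the worst-case congestion.

**Corollary 1.** *On a $\beta$-two-way network, a pair with $|F|\le R$ and $\kappa(X,F)/\xi(X)\le(1+\varepsilon)\tau^*$ can be found with probability at least $1-\gamma$, within the time bound of Theorem 1.*

### 2.3. Localizing the interdictor's problem

For $P\subseteq V$ and an integer $r\ge0$, let

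$$\rho_r[P]=\max_{X\subseteq V,\ |F|\le r}\{\xi(X\cap P)-\kappa(X,F)\}.$$

This is the worst shortfall under budget $r$ when only the demands in $P$ are retained. The network itself is unchanged. Propositions 1 and 2 do not require (1).

**Proposition 1.** *The value $\rho_r[P]$ is nondecreasing in $r$ and $P$, and the following hold.*

(a) *$\kappa(X\cup X',F\cup F')\le\kappa(X,F)+\kappa(X',F')$.*

(b) *If $P\cap P'=\emptyset$, then $\rho_r[P]+\rho_{r'}[P']\le\rho_{r+r'}[P\cup P']$.*

(c) *$\rho_r[P]\le\rho_r[P\setminus P']+\xi(P\cap P')$.*

The next routine is efficient when the retained demand is not much larger than the permitted error.

**Proposition 2.** *Given $P$, $r$, $\delta>0$ and $\gamma\in(0,1)$, a randomized algorithm returns a pair with $|F|\le r$ that satisfies*

$$\xi(X\cap P)-\kappa(X,F)\ge\rho_r[P]-\delta$$

*with probability at least $1-\gamma$. It uses at most $(r+1)\lceil(1+\xi(P)/\delta)^r\ln(1/\gamma)\rceil$ maximum flow computations.*

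We call the left side the *value* returned by the routine. To apply it to a large network, we must find a set $P$ of bounded demand that still supports a nearly optimal attack.

For symmetric weights $\omega_{ij}\ge0$ on pairs of nodes of $V$, write $\omega(X,X')=\sum_{i\in X,\,j\in X'}\omega_{ij}$.

**Proposition 3.** *Let $K\ge\delta>0$, $J=\lceil2K/\delta\rceil$ and $\Lambda=(2K/\delta)^J$. For any $\sigma\in\mathbb R_+^V$, one minimum-cost flow computation yields a set $Z(\sigma)\subseteq V$ with the following properties.*

(a) *$\xi(Z(\sigma))\le\Lambda\,\sigma(V)$.*

(b) *Every $X\subseteq V$ with $\omega(X,V\setminus X)+\xi(X)\le K$ has a subset $X'\subseteq X\cap Z(\sigma)$ such that*

$$\omega(X',X\setminus X')+\sigma(X\setminus X')\le\delta .$$

The same set $Z(\sigma)$ serves all regions $X$, and $\Lambda$ is independent of the network. Below, $\mathbf 1_P$ denotes an indicator vector, and $\xi\mathbf 1_P$ is the demand vector restricted to $P$.

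---

**Algorithm 1: Localized interdiction**

**Initialization.** Set $\delta=1/\lceil(6R+8)/\varepsilon\rceil$, $K=R+\beta+3$ and $L=R+1/\delta$. Record the pair $(\emptyset,\emptyset)$. Every call to Proposition 2 uses tolerance $\delta$ and failure probability $\gamma/(RLn+1)$.

**For** each scale $\lambda=2^i\xi_v$ with $\xi_v>0$ and $0\le i\le\lceil\log_2n\rceil$, measure capacities and demands in units of $\lambda$ and do the following.

1. Put $\omega_{ij}=\min\{1,c^+_{ij}+c^+_{ji}\}$. Compute $N_v=Z(\mathbf 1_{\{v\}})$ for every $v\in V$.
2. By a minimum cut, find $D$ maximizing $(1-\delta)\xi(D)-\kappa(D,\emptyset)$. Record $(D,\emptyset)$. If $\xi(D)>1/\delta$, go to the next scale. Otherwise set $P=D$.
3. For $r=1,\dots,R$ and $\ell=1,\dots,L$:
   - Apply Proposition 2 with budget $r$ to $N_v\setminus P$, for every $v\in V$.
   - Choose a node $v$ with the largest returned value.
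   - Set $C_{r\ell}=N_v\setminus P$, and then replace $P$ by $P\cup N_v$.
4. Put $U=P\cup Z(\xi\mathbf 1_P)$. Apply Proposition 2 with budget $R$ to $U$, and record the resulting pair.

**Output.** A recorded pair with the largest $\Delta(X,F)$, in the original units.

---

At the right scale, an optimal region has demand about one. Proposition 3 splits it into a part inside $U$, at most $R$ attacked pieces that each lie in some $N_v$, and an unattacked remainder. The remainder contributes little because of Step 2. Each attacked piece can be exchanged for one of the sets $C_{r\ell}$, which lie inside $U$.

## 3. Robust stochastic approximation with an approximate interdictor

Write $\Delta_{y,\xi}$ when the dependence of $\Delta$ on the plan and demand matters. For a fixed pair $(X,F)$, it is affine in $y$. Its coefficient is $-1$ on $y_a^{(2)}$ for $a\in\operatorname{in}(X)$, is $-1$ on $y_a^{(1)}$ for $a\in\operatorname{in}(X)\cap F$, and is zero elsewhere.

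Assume that independent samples of $\xi$ are available, that $\xi(V)\le\Xi$ almost surely, and that $u$ is $G$-Lipschitz on $[0,\Xi]$. Here $G,\Xi>0$. Let $D_Y>0$ bound the Euclidean diameter of $Y$, and put $\Omega=G\sqrt{2m}$.

Algorithm 2 is the method of Nemirovski et al. (2009) used by Hien et al., with Algorithm 1 in place of the integer program.

---

**Algorithm 2: Fortification**

**Input.** A demand slack $\varepsilon\in(0,1)$ and an accuracy $\eta>0$.

**Initialization.** Choose $y_1\in Y$. Set $T=\lceil(2\Omega D_Y/\eta)^2\rceil$ and $\gamma=\min\{1/2,\eta/(2G\Xi)\}$.

**For** $l=1,\dots,T$:

1. Draw $\xi_l$ and run Algorithm 1 on $(y_l,\xi_l)$, obtaining $(X_l,F_l)$.
2. Define $h_l(y)=u(\max\{0,\Delta_{y,\xi_l}(X_l,F_l)\})$. Take a subgradient $g_l$ of $h_l$ at $y_l$, relative to $Y$, with $\|g_l\|_2\le\Omega$.
3. Let $y_{l+1}$ be the projection of $y_l-\frac{D_Y}{\Omega\sqrt T}\,g_l$ onto $Y$.

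**Output.** $\bar y=T^{-1}\sum_{l=1}^Ty_l$.

---

**Theorem 2.** *Under these assumptions, and with every plan in $Y$ satisfying* (1), *the output $\bar y\in Y$ satisfies*

$$\mathbb E\,f_\varepsilon(\bar y)\ \le\ \min_{y\in Y}f_0(y)+\eta .$$

*The algorithm makes $T=O(1+mG^2D_Y^2/\eta^2)$ calls to Algorithm 1 and $T$ projections.*

Thus, up to $\eta$, the plan serves a $1-\varepsilon$ share of every node's demand as well as the optimal plan serves the full demand. The number of iterations has the same order as in the original method, and each attack is now computed in fixed-parameter time.

## 4. Computational limits

The densest $R$-subgraph problem asks for $R$ vertices of an undirected graph that span as many edges as possible. Its exact solution includes the clique problem, which is W[1]-hard with parameter $R$. Under the randomized Gap Exponential Time Hypothesis, it has no constant-factor approximation in fixed-parameter time (Chalermsook et al. 2020).

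**Proposition 4.** *Consider randomized algorithms with guarantee* (3) *and $\gamma=1/3$.*

(a) *Suppose one runs on all undirected networks in time $g(R)$ times a polynomial in the input length and $1/\varepsilon$, for some function $g$. Then the clique problem has a randomized fixed-parameter algorithm.*

(b) *Suppose one runs on all directed networks in fixed-parameter time, for some fixed $\varepsilon\in(0,1)$. Then densest $R$-subgraph has a randomized fixed-parameter approximation with factor $1/(1-\varepsilon)$.*

(c) *Suppose one runs on all undirected networks in polynomial time, with $R$ part of the input, for some fixed $\varepsilon\in(0,1)$. Then densest subgraph has a randomized polynomial-time constant-factor approximation.*

These results explain the form of Theorem 1. They do not show that its dependence on $R$ and $\varepsilon$ is optimal. That dependence is too large for direct implementation, and we report no experiments.

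## 5. Conclusion

On two-way single-commodity networks, a nearly worst attack can be found in fixed-parameter time, with an error proportional only to the demand of the affected region. This removes the integer program from stochastic fortification at the price of an arbitrarily small demand slack. The reason is that a nearly worst attack is supported by a computable set of nodes whose demand is comparable to that of the affected region. It remains open whether the parameter dependence can be made practical, and whether a similar scheme exists for undirected multicommodity networks.

## Appendix

## A. Technical proofs

### A.1. Proof of Proposition 1

An arc entering $X\cup X'$ enters $X$ or $X'$, and enlarging an attack cannot increase its capacity. This proves (a).

For (b), take optimal pairs $(X,F)$ and $(X',F')$ for the two terms. Since $P$ and $P'$ are disjoint,

$$\xi\big((X\cup X')\cap(P\cup P')\big)\ge\xi(X\cap P)+\xi(X'\cap P').$$

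Now apply (a). Monotonicity and (c) follow directly from the definition. □

### A.2. Proof of Proposition 2

**An auxiliary network.** Merge the sources into a node $s$. Replace each arc $a$ by a safe copy of capacity $p_a$ and an exposed copy of capacity $q_a$. Add a sink $t$, with a safe arc $(v,t)$ of capacity $\xi_v$ for each $v\in P$. Call this network $H$. After the exposed copies of $F$ are deleted, the cut with sink side $X\cup\{t\}$ has capacity

$$\xi(P)-\big(\xi(X\cap P)-\kappa(X,F)\big). \tag{4}$$

We maintain a nonnegative integral $s$–$t$ flow $\psi$ on the arcs of $H$. It ignores their capacities but is at most one on each exposed copy. Initially $\psi=0$. Form $H_\psi$ from $H$ by deleting each exposed copy with $\psi=1$ and adding an infinite-capacity reverse arc for every arc with $\psi>0$.

**One trial.** For $j=0,\dots,r$, the flow $\psi$ has value $j$. Compute a maximum flow in $H_\psi$, of value $\mu_j$, and a minimum cut with sink side $X\cup\{t\}$. We have $\mu_j\le\xi(P)$, so this cut is finite.

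No arc with $\psi>0$ leaves the sink side, because its reverse would enter that side. Hence exactly $j$ units of $\psi$ enter it, and at most $j$ deleted arcs do so. Let $F$ be the corresponding arcs of $\mathcal A$. By (4), the pair $(X,F)$ has value $\xi(P)-\mu_j$. Record it.

If $j=r$ or $\mu_j=0$, end the trial. Otherwise decompose the maximum flow into simple $s$–$t$ paths, discarding cycles. Choose a path with probability proportional to its flow, and augment $\psi$ by one unit along it. A reverse arc decreases $\psi$ on the corresponding original arc. The conditions on $\psi$ are preserved.

**Success probability.** Let $(X^*,F^*)$ attain $\rho_r[P]$. Let $\mathcal L$ consist of the arcs of $H$ entering $X^*\cup\{t\}$, other than the exposed copies of $F^*$. Their total capacity is $b=\xi(P)-\rho_r[P]\le\xi(P)$. The trial succeeds as soon as $\mu_j\le b+\delta$.

Suppose that $\mu_j>b+\delta$. Paths using an arc of $\mathcal L$ carry at most $b$ units in total. The chosen path therefore avoids $\mathcal L$ with probability at least

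$$1-\frac b{\mu_j}\ \ge\ \frac{\delta}{\xi(P)+\delta}.$$

In that event, if $\psi$ vanished on $\mathcal L$, it continues to do so. With probability at least $(1+\xi(P)/\delta)^{-r}$, the trial thus either succeeds early or reaches $j=r$ with $\psi=0$ on $\mathcal L$.

A flow $\psi$ that vanishes on $\mathcal L$ can enter $X^*\cup\{t\}$ only through exposed copies of $F^*$. Its value is therefore at most $r$. If $\mu_r>b$, a path avoiding $\mathcal L$ would exist, and augmenting along it would give such a flow of value $r+1$. So $\mu_r\le b$, and the trial succeeds in this case too.

Run $\lceil(1+\xi(P)/\delta)^r\ln(1/\gamma)\rceil$ independent trials and return the best recorded pair. □

### A.3. Proof of Proposition 3

**Construction.** Put $\theta=\delta/(2K)$. Add a sink $t$ and set $\omega_{vt}=\xi_v$. For each ordered pair $(v,w)\in V\times(V\cup\{t\})$ with $\omega_{vw}>0$, create parallel arcs indexed by $i=0,\dots,J$. Arc $i$ has unit cost $(n+1)^{J-i}$. Its capacity is $(\theta^i-\theta^{i+1})\omega_{vw}$ for $i<J$, and $\theta^J\omega_{vw}$ for $i=J$. The arcs of index at least $j$ then have total capacity $\theta^j\omega_{vw}$.

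Add a source with an arc of capacity $\sigma_v$ and cost zero to each $v\in V$. Compute a maximum flow of minimum cost. All costs on a directed cycle are positive, so the flow is acyclic. Let $g(v,w)$ be the net flow from $v$ to $w$.

Call $(v,w)$ *$j$-open* if $\omega_{vw}>0$ and $g(v,w)<\theta^j\omega_{vw}$. Such a pair has a residual arc from $v$ to $w$ of cost at most $(n+1)^{J-j}$. Indeed, either flow from $w$ to $v$ can be cancelled, or an arc of index at least $j$ is unsaturated.

Let $Z_j$ be the set of nodes of $V$ with no path of $j$-open pairs to $t$. Then $Z_0\subseteq\dots\subseteq Z_J$. Define $Z(\sigma)=Z_J$.

**Two properties of the flow.** By the definition of $Z_j$,

$$g(v,w)\ge\theta^j\omega_{vw}\qquad\text{if }v\in Z_j\text{ and }w\in(V\setminus Z_j)\cup\{t\}. \tag{5}$$

If $v\notin Z_j$, then $v$ has a residual path to $t$. Its source arc is therefore saturated. We claim that also

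$$g(v,w)\le\theta^j\omega_{vw}\qquad\text{if }v\in V\setminus Z_j\text{ and }w\in V\cup\{t\}. \tag{6}$$

Otherwise an arc from $v$ to $w$ of index less than $j$ carries flow. Consider the following three residual paths.

- A simple $j$-open path from $v$ to $t$ costs at most $n(n+1)^{J-j}$.
- The reversal of a flow-carrying path from $w$ to $t$ has nonpositive cost. This path is empty if $w=t$.
- The reversal of the arc from $v$ to $w$ costs at most $-(n+1)^{J-j+1}$.

Together they form a closed residual walk of negative cost. This contradicts optimality and proves (6).

**Part (a).** By (5), each $v\in Z_J$ sends at least $\theta^J\xi_v$ to $t$. The flow has value at most $\sigma(V)$, so $\xi(Z_J)\le\theta^{-J}\sigma(V)=\Lambda\sigma(V)$.

**Part (b).** Give each $v\in X$ the load $d_v=\xi_v+\omega(\{v\},V\setminus X)$. The loads sum to at most $K$. The $J$ layers $Z_{j+1}\setminus Z_j$ are disjoint, so for some $j<J$,

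$$\sum_{v\in X\cap(Z_{j+1}\setminus Z_j)}d_v\le K/J\le\delta/2 .$$

Put $X'=X\cap Z_j$ and $W=X\setminus Z_j$. The source arcs of $W$ are saturated. By (5), the net flow into $W$ from the source and from $X'$ is at least

$$\sigma(W)+\theta^j\omega(X',W)\ \ge\ \theta^j\big(\sigma(W)+\omega(X',W)\big).$$

By conservation, this net inflow equals the net flow from $W$ to $(V\setminus X)\cup\{t\}$. Apply (6) with index $j$ to the nodes of $W\cap Z_{j+1}$, and with index $j+1$ to the other nodes of $W$. The net outflow is at most

$$\theta^j\delta/2+\theta^{j+1}K=\theta^j\delta .$$

Dividing by $\theta^j$ proves (b). □

### A.4. Proof of Theorem 1

Let $(X^*,F^*)$ maximize $(1-\varepsilon)\xi(X)-\kappa(X,F)$ subject to $|F|\le R$. We may assume that $F^*\subseteq\operatorname{in}(X^*)$. If the maximum is zero, the recorded pair $(\emptyset,\emptyset)$ suffices, so assume that it is positive.

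Let $v$ have the largest demand in $X^*$. Then $\xi_v\le\xi(X^*)\le n\xi_v$. Hence one of the scales tried satisfies $\lambda/2\le\xi(X^*)\le\lambda$. Work at this scale, so that

$$\tfrac12\le\xi(X^*)\le1,\qquad\kappa(X^*,F^*)\le1 .$$

It suffices to record a pair with $\Delta(X,F)\ge\Delta(X^*,F^*)-\varepsilon/2$. There are at most $RLn+1$ calls to Proposition 2 at this scale. With probability at least $1-\gamma$ all of them succeed, and we assume that they do.

**Step 1: the unattacked network.** The maximum in Step 2 of the algorithm is nonnegative, so $\Delta(D,\emptyset)\ge\delta\xi(D)$. If $\xi(D)>1/\delta$, then $\Delta(D,\emptyset)>1\ge\Delta(X^*,F^*)$ and we are done.

Otherwise the remaining steps are executed. Comparing $D$ with $D\cup X$ and using Proposition 1(a) gives

$$(1-\delta)\xi(X\setminus D)\le\kappa(D\cup X,\emptyset)-\kappa(D,\emptyset)\le\kappa(X,\emptyset)\qquad\text{for all }X\subseteq V. \tag{7}$$

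From now on, $P$ denotes the final set produced by the loop. It contains $D$ and the pairwise disjoint sets $C_{r\ell}$. The greedy choice, Proposition 2 and monotonicity imply

$$\rho_r[N_v\setminus P]\le\rho_r[C_{r\ell}]+\delta\qquad\text{for all }v,r,\ell. \tag{8}$$

**Step 2: splitting the optimal region.** Consider $i\in V\setminus X^*$ and $j\in X^*$. If $(i,j)\in F^*$, use $\omega_{ij}\le1$. Otherwise (1) gives $\omega_{ij}\le(1+\beta)c^+_{ij}$, and $c^+_{ij}$ is counted in $\kappa(X^*,F^*)$. Thus

$$\omega(X^*,V\setminus X^*)\le R+\beta+1. \tag{9}$$

This is the only use of the two-way condition.

Apply Proposition 3(b) to $X^*$ with $\sigma=\xi\mathbf 1_P$. It gives a set $I\subseteq X^*\cap U$ with

$$\omega(I,X^*\setminus I)+\xi\big((X^*\setminus I)\cap P\big)\le\delta. \tag{10}$$

Start with $W=X^*\setminus I$. While $W$ contains the head $v_i$ of an arc of $F^*$, apply Proposition 3(b) to $W$ with $\sigma=\mathbf 1_{\{v_i\}}$. We obtain $X_i\subseteq W\cap N_{v_i}$ with $\omega(X_i,W\setminus X_i)\le\delta$. Since $\delta<1$, we also have $v_i\in X_i$. Remove $X_i$ from $W$.

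Each removal takes the head of an arc of $F^*$, so there are $e\le R$ removals. Each application of the proposition is valid: by (9) and the bounds on the earlier splits,

$$\omega(W,V\setminus W)+\xi(W)\le R+\beta+1+R\delta+1\le K .$$

Let $X_0$ be the final remainder. Let $F_I$ and $F_i$ consist of the arcs of $F^*$ with heads in $I$ and $X_i$, respectively. Then $F_0=\emptyset$. Writing $r_i=|F_i|$, we have $r_i\ge1$ for $1\le i\le e$, and $|F_I|+\sum_ir_i\le R$.

At every split, the weight between the two parts is at most $\delta<1$. None of the weights between them is therefore truncated, and their sum equals the total capacity between the parts in both directions. So a split increases the sum of the values $\kappa(\cdot,F^*)$ by at most $\delta$. Consequently,

$$\Delta(X^*,F^*)\le\Delta(I,F_I)+\Delta(X_0,\emptyset)+\sum_{i=1}^e\Delta(X_i,F_i)+(R+1)\delta. \tag{11}$$

**Step 3: exchanging the pieces.** By (7), $D\subseteq P$ and $\xi(X_0)\le1$,

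$$\Delta(X_0,\emptyset)\le\xi(X_0\cap P)+\delta. \tag{12}$$

For $i\ge1$, the inclusion $X_i\subseteq N_{v_i}$ and (8) give, for every $\ell$,

$$\Delta(X_i,F_i)\le\xi(X_i\cap P)+\rho_{r_i}[N_{v_i}\setminus P]\le\xi(X_i\cap P)+\rho_{r_i}[C_{r_i\ell}]+\delta. \tag{13}$$

Because $\xi(I)\le1$, fewer than $1/\delta$ of the disjoint sets $C_{r\ell}$ share more than $\delta$ demand with $I$. As $L=R+1/\delta$, we can choose distinct indices $(r_i,\ell_i)$ such that $C_i=C_{r_i\ell_i}$ satisfies $\xi(C_i\cap I)\le\delta$. Proposition 1(c) then gives

$$\rho_{r_i}[C_i]\le\rho_{r_i}[C_i\setminus I]+\delta. \tag{14}$$

By (10), $\sum_{i=0}^e\xi(X_i\cap P)\le\delta$. Also $\Delta(I,F_I)\le\rho_{|F_I|}[I]$. Substituting (12)–(14) into (11) yields

$$\Delta(X^*,F^*)\le\rho_{|F_I|}[I]+\sum_{i=1}^e\rho_{r_i}[C_i\setminus I]+(3R+3)\delta .$$

The sets $I,C_1\setminus I,\dots,C_e\setminus I$ are disjoint subsets of $U$, and their budgets sum to at most $R$. By Proposition 1(b) and monotonicity,

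$$\Delta(X^*,F^*)\le\rho_R[U]+(3R+3)\delta .$$

The last call returns a pair with

$$\Delta(X,F)\ge\xi(X\cap U)-\kappa(X,F)\ge\rho_R[U]-\delta .$$

The total loss is at most $(3R+4)\delta\le\varepsilon/2$, which proves (3).

**Step 4: running time.** We have $K/\delta=O(k)$, and hence $\Lambda=2^{O(k\log k)}$. At every scale that passes the test in Step 2 of the algorithm, Proposition 3(a) gives

$$\xi(N_v)\le\Lambda,\qquad\xi(P)\le1/\delta+RL\Lambda,\qquad\xi(U)\le(1+\Lambda)\xi(P).$$

These bounds hold regardless of the random choices. Each call to Proposition 2 therefore needs $2^{O(Rk\log k)}\log(2n/\gamma)$ maximum flow computations. There are $O(n\log(2n))$ scales. At each there are at most $RLn+1$ such calls and $n+1$ minimum-cost flow computations. All flow instances have encoding length polynomial in $k$ and the input length. □

### A.5. Proof of Corollary 1

Choose $b$, polynomial in the input length, so that every positive ratio $\kappa(X,F)/\xi(X)$ lies in $[2^{-b},2^b]$. Run Algorithm 1 with slack $\varepsilon/4$ and demand $\tau\xi$, for each $\tau$ in a geometric grid of ratio $1+\varepsilon/4$ that starts at $2^{-b}$ and passes $2^{b+1}$. Return the pair of smallest ratio among those with $\xi(X)>0$.

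Consider the first grid point with $(1-\varepsilon/4)\tau>\tau^*$. With probability at least $1-\gamma$, the run at this point returns a pair with $\tau\xi(X)-\kappa(X,F)>0$. Its ratio is less than $\tau$.

If $\tau^*=0$, then $\tau=2^{-b}$ and the ratio must be zero. Otherwise,

$$\tau\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\tau^*\le(1+\varepsilon)\tau^*. \qquad\square$$

### A.6. Proof of Theorem 2

The analysis is that of online gradient descent (Zinkevich 2003). Each $h_l$ is convex on $Y$. The argument of $u$ lies in $[0,\Xi]$, and the gradient of $\Delta_{y,\xi_l}(X_l,F_l)$ has norm at most $\sqrt{2m}$. So the required subgradients exist.

Let $y^*$ minimize $f_0$, and put $\alpha=D_Y/(\Omega\sqrt T)$. Since projection is nonexpansive,

$$h_l(y_l)-h_l(y^*)\le\frac{\|y_l-y^*\|_2^2-\|y_{l+1}-y^*\|_2^2}{2\alpha}+\frac{\alpha\Omega^2}2 .$$

Summing gives, for every outcome,

$$\frac1T\sum_{l=1}^T\big(h_l(y_l)-h_l(y^*)\big)\le\frac{\Omega D_Y}{\sqrt T}\le\frac\eta2. \tag{15}$$

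The attack $F_l$ is always feasible. Hence $h_l(y^*)\le u(\rho(y^*,\xi_l))$, and $\mathbb E\,h_l(y^*)\le f_0(y^*)$.

When Algorithm 1 succeeds, $h_l(y_l)\ge u(\rho(y_l,(1-\varepsilon)\xi_l))$. When it fails, this inequality is violated by at most $G\Xi$. The sample $\xi_l$ is independent of $y_l$, so

$$\mathbb E\,h_l(y_l)\ge\mathbb E\,f_\varepsilon(y_l)-\gamma G\Xi\ge\mathbb E\,f_\varepsilon(y_l)-\eta/2 .$$

By (2), $f_\varepsilon$ is convex. Taking expectations in (15) and applying Jensen's inequality completes the proof. □

### A.7. Proof of Proposition 4

Let $\Gamma$ be an undirected graph with edge set $E\ne\emptyset$. Write $e(X)$ for the number of edges spanned by a vertex set $X$.

(a) Use the vertices of $\Gamma$ as demand nodes, with $\xi_v=\deg(v)$. Each edge becomes a link of safe capacity one and no exposed capacity. Join a source to each vertex by an arc of exposed capacity $2|E|$ and no safe capacity.

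Only attacks on source arcs have any effect. If $X$ contains a vertex whose source arc survives, then $\Delta(X,F)\le0$. Otherwise $\Delta(X,F)=2e(X)$. Thus $\rho=2\max_{|X|\le R}e(X)$.

Take $\varepsilon=1/(2|E|+1)$. The error in (3) is less than one, so integrality makes the returned pair optimal. This decides whether $\Gamma$ has a clique of size $R$.

(b) Create a node for every vertex and every edge of $\Gamma$. Each edge node has demand one and receives a safe arc of capacity one from each endpoint. Each vertex node has demand zero and receives an exposed arc of capacity $|E|$ from the source.

An effective attack selects a set $X$ of at most $R$ vertices. An edge node loses its supply exactly when both endpoints are in $X$. The shortfall is $e(X)$ under $\xi$, and $(1-\varepsilon)e(X)$ under $(1-\varepsilon)\xi$. So (3) gives the claimed approximation.

(c) Chestnut and Zenklusen (2017, Theorem 3 of arXiv:1511.02486) show that a factor $\alpha$ for minimizing the residual $s$–$t$ flow gives a factor $2\alpha^2$ for densest subgraph, for constant $\alpha$. Their networks are undirected, and every edge either costs one to destroy or is indestructible. These are instances of our model once infinite capacities are replaced by large finite ones.

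With unit demand at $t$ alone, $\tau^*$ is the minimum residual flow. The search in Appendix A.5, with grid ratio two and the given slack $\varepsilon$, approximates it within the constant $2/(1-\varepsilon)$. Repetition makes the failure probability of each call sufficiently small. □

## B. Extension to partial interdiction and discrete fortification

### B.1. Partial arc interdiction

Suppose the interdictor destroys a fraction $v_a\in[0,1]$ of each exposed capacity, subject to $\sum_av_a\le R$. The shortfall is a maximum of affine functions of $v$, so it is maximized at a vertex of this polytope. For integral $R$, all vertices are binary. The value $\rho(y,\xi)$ is therefore unchanged, and Theorems 1 and 2 apply as stated.

### B.2. Protecting a fixed number of arcs

Suppose that demand is deterministic and the operator may fully protect a set $\Pi$ of at most $M$ arcs. Write $\rho(\Pi,\xi)$ for the resulting worst shortfall. Protection leaves total capacities unchanged and so preserves (1). We combine Theorem 1 with the branching rule of Scaparra and Church (2008).

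**Theorem 3.** *On a $\beta$-two-way network, at most $(R+1)^M$ calls to Algorithm 1 yield, with probability at least $1-\gamma$, a set $\widehat\Pi$ of at most $M$ arcs such that*

$$\rho\big(\widehat\Pi,(1-\varepsilon)\xi\big)\le\min_{|\Pi|\le M}\rho(\Pi,\xi).$$

*Proof of Theorem 3.* Build a search tree with root $\Pi=\emptyset$. At node $\Pi$, run Algorithm 1 with failure probability $\gamma/(R+1)^M$ to obtain $(X,F)$. Remove the arcs of $\Pi$ from $F$, which does not change $\Delta(X,F)$, and call this value $z(\Pi)$. If $|\Pi|<M$, create a child $\Pi\cup\{a\}$ for each $a\in F$. The tree has at most $(R+1)^M$ nodes. Return a node $\widehat\Pi$ minimizing $z$.

Let $\Pi^*$ be optimal. Starting at the root, move to a child contained in $\Pi^*$ whenever the current attack meets $\Pi^*$. Such a child exists, because the attack avoids the current protected set. We end at a node $\Pi\subseteq\Pi^*$ whose attack $F$ avoids $\Pi^*$.

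Protecting arcs outside $F$ does not change $\kappa(X,F)$, so $z(\Pi)\le\rho(\Pi^*,\xi)$. If all calls succeed, then

$$\rho\big(\widehat\Pi,(1-\varepsilon)\xi\big)\le z(\widehat\Pi)\le z(\Pi)\le\rho(\Pi^*,\xi). \qquad\square$$
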